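# The Curie Temperature of the Gaussian Mixture Model and the Counting of Log-Concave Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahraini and Sadeghi introduced a temperature into Mean Field Variational Bayesian Inference (MFVBI) for the Gaussian Mixture Model (GMM) and compared the result with the Curie–Weiss model. We ask what its Curie temperature is: how much heat stops $K$ Gaussians with free means and covariances from splitting a single population? For log-concave populations the answer is at most $C\log K$ in every dimension, and this order is attained. Unlike the Curie–Weiss transition, the collapse is discontinuous already for two symmetric Gaussians. We then show that above this temperature MFVBI counts non-Gaussian clusters. If the data come from $L\le K$ separated log-concave clusters, then for all large samples the $K$ variational component factors take exactly $L$ distinct values. Neither the temperature nor the required separation depends on the dimension, the cluster shapes or the sample size.

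**Keywords:** Gaussian mixture model, mean field variational inference, phase transition, log-concave measure, misspecification

## 1 Introduction

A GMM is usually fitted in order to find clusters, and real clusters are rarely Gaussian. The model then spends its spare components on their shapes. Cai, Campbell and Broderick [4] proved that, under arbitrarily small misspecification, the posterior number of components diverges. Known remedies change the procedure, for instance by raising the likelihood to a power that vanishes with the sample size [11], or by grouping the fitted components afterwards [1]. The results on emptying and merging of superfluous components in [15] and, for MFVBI, in [13] concern correctly specified models.

Bahraini and Sadeghi [2] temper the joint law of parameters and labels at a fixed inverse temperature $\beta=1/T$. Write $\xi=(\pi_k,\phi_k)_{k\le K}$ for the weights and the Gaussian densities on $\mathbb R^d$, with $K\ge2$. Their measure has the form
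$$\mu_N(d\xi,z)\propto\prod_{n=1}^N\big(\pi_{z_n}\phi_{z_n}(x_n)\big)^\beta\,P_0(d\xi),$$
and MFVBI minimizes the relative entropy $D(\nu^1\times\nu^2\|\mu_N)$ over laws $\nu^1$ of $\xi$ and $\nu^2$ of $z$. They regard this as a generalized Curie–Weiss model and tune $\beta$ with the aim of recovering Gaussian parameters. We study its high temperature phase, for data that need not be Gaussian. No statement of [2] is used in the proofs.

Let the data be independent with law $\rho$, which has a bounded density and moments of all orders. The limiting free energy is
$$F_\rho(\xi)=-T\int\log\sum_k(\pi_k\phi_k)^\beta\,d\rho ,$$
the objective of annealed EM [17]. We call its global minimizers *equilibria*. Let $\gamma_\rho$ be the Gaussian with the mean and covariance of $\rho$. The analogue of zero magnetization is the *collapsed state* $\xi_0=(1/K,\gamma_\rho)_{k\le K}$. Put
$$\kappa(\rho)=\sup_q\frac{\operatorname{Var}_\rho q}{\operatorname{Var}_{\gamma_\rho}q},$$
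where $q$ runs over nonconstant quadratics, meaning polynomials of degree at most two.

**Theorem A.** *There is a number $T_K(\rho)$, with $1\le\kappa(\rho)\le T_K(\rho)<\infty$, such that:*

1. *For $T>T_K(\rho)$ the only equilibrium is $\xi_0$. For $T<T_K(\rho)$ it is not an equilibrium.*
2. *$T_K(\rho)=1$ if and only if $\rho$ is Gaussian.*
3. *If $\kappa(\rho)<T_K(\rho)$, the transition is discontinuous: equilibria stay away from $\xi_0$ as $T\uparrow T_K(\rho)$. This holds for $\frac12\mathcal N(-v,I)+\frac12\mathcal N(v,I)$ for every $v\neq0$.*

We call $T_K(\rho)$ the *Curie temperature*. It is affine invariant. Earlier collapse thresholds come from linearizing at $\xi_0$; see [14, 16] for fixed variances and [18] for annealed EM. Part 3 shows that a local analysis cannot locate the transition in general. Our bound is global.

**Theorem B.** *There is a universal constant $C_0$ such that $T_K(\rho)\le C_0\log K$ for every log-concave $\rho$ in every dimension. For the exponential law, $T_K\ge\frac{\log^2K}{2(1+\log K)}$.*

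A log-concave law can be at relative entropy of order $d$ from every Gaussian, so the absence of $d$ is not automatic. The proof uses the recent solutions of the slicing and Kannan–Lovász–Simonovits (KLS) problems [10, 3].

For several clusters we need a notion of separation. Put $\tilde x=(1,x)$ and $M_\sigma=\int\tilde x\tilde x^{\mathsf T}d\sigma$. As in [5], we use the Rao–Fisher distance between these matrices,
$$\delta(\sigma,\sigma')=\big\|\log\big(M_\sigma^{-1/2}M_{\sigma'}M_\sigma^{-1/2}\big)\big\|_F .$$
For equal covariances and means at Mahalanobis distance $R$, it equals $2\sqrt2\operatorname{arsinh}(R/2)$. For concentric clusters with covariances $\Sigma$ and $\lambda\Sigma$, it equals $\sqrt d\,|\log\lambda|$. Now let $\rho=\sum_{a=1}^Lw_a\sigma_a$ with $L\le K$.

**Condition I.** Each $\sigma_a$ is log-concave, and $T_m(\sigma_a)\le\tau$ for $2\le m\le K$.

**Condition II.** $w_a\ge w$ for all $a$, and $\delta(\sigma_a,\sigma_b)\ge\Delta$ for $a\ne b$.

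By Theorem B, all log-concave clusters satisfy Condition I with $\tau=C_0\log K$. Gaussian clusters satisfy it with $\tau=1$.

**Theorem C.** *Let $T>\tau\ge1$ and $w,\varepsilon>0$. There is $\Delta=\Delta(K,T,\tau,w,\varepsilon)$, independent of $d$, such that under Conditions I and II every equilibrium has exactly $L$ distinct Gaussians. More precisely, the labels split into nonempty groups $\mathcal K_1,\dots,\mathcal K_L$, the pair $(\pi_k,\phi_k)$ is constant on each group, and*
$$\delta(\phi_k,\sigma_a)\le\varepsilon\quad(k\in\mathcal K_a),\qquad\Big|\sum_{k\in\mathcal K_a}\pi_k-w_a\Big|\le\varepsilon .$$

The coincidence survives sampling noise exactly. As in Condition A of [2], we restrict the components to the compact closure $\Theta$ of an open set of Gaussians. We take this open set large enough to contain the components of all equilibria, which is possible by Lemma 1 below. Under $P_0$ the weights are symmetric Dirichlet with any parameter $\alpha>0$. Independently, the components are i.i.d. with a law $\varpi$ that has a continuous positive density on $\Theta$.

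**Theorem D.** *In the setting of Theorem C, almost surely, for all large $N$, every MFVBI minimizer has exactly $L$ distinct laws among the marginals $\nu_1,\dots,\nu_K$ of $\phi_1,\dots,\phi_K$ under $\nu^1$.*

Thus one overfitted run at a fixed temperature estimates $L$ consistently, without a merging tolerance. Sections 3–6 prove the four theorems in order.

## 2 Notation for GMM

We identify laws with their densities. Put $h(\sigma)=\frac12\log\det(2\pi e\operatorname{Cov}\sigma)$. The logarithm of a Gaussian $\phi$ is quadratic, so
$$-\int\log\phi\,d\sigma=h(\sigma)+D(\gamma_\sigma\|\phi).\tag{1}$$

We have $-2\log\phi=\tilde x^{\mathsf T}M_\phi^{-1}\tilde x+\log\det M_\phi+c_d$, a lifting also used in [8]. Diagonalize $M_\sigma$ and $M_\phi$ simultaneously. This gives affine functions $z_0,\dots,z_d$, orthonormal in $L^2(\sigma)$, and reals $t_i$ such that the functions $y_i=e^{t_i/2}z_i$ are orthonormal in $L^2(\phi)$. Then
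$$\delta(\phi,\sigma)^2=\sum t_i^2,\qquad-2\log\frac{\phi}{\gamma_\sigma}=\sum\big[(e^{t_i}-1)z_i^2-t_i\big].\tag{2}$$
In particular $D(\gamma_\sigma\|\phi)=\frac12\sum(e^{t_i}-1-t_i)$. Hence small relative entropy between Gaussians implies small $\delta$, uniformly in $d$.

In the standardized basis $(1,x)$, a symmetric form $Q$ has Gaussian variance $2\|Q\|_F^2-2Q_{00}^2$. This has two consequences. First,
$$\operatorname{Var}_\sigma(z^{\mathsf T}Qz)\le2\kappa(\sigma)\|Q\|_F^2.\tag{3}$$
Second, every quadratic can be written as
$$q=\textstyle\int q\phi+y^{\mathsf T}Qy-\operatorname{tr}Q\quad\text{with}\quad2\|Q\|_F^2=\operatorname{Var}_\phi q.\tag{4}$$

For log-concave $\sigma$ we use two dimension-free facts from [6]. Quadratics satisfy $\|q\|_s\le C_s\|q\|_1$ for every $s\ge1$. Nonzero affine functions satisfy $\sigma(|z|\le\eta\|z\|_2)\le C\eta$. If $\kappa(\sigma)\le\tau$, the first fact and (3) give
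$$\|z^{\mathsf T}Qz-\operatorname{tr}Q\|_{L^s(\sigma)}\le C_{s,\tau}\|Q\|_F.\tag{5}$$
With (2), it follows that
$$\|\log(\phi/\gamma_\sigma)\|_{L^s(\sigma)}\le C_{s,\tau,R}\,\delta(\phi,\sigma)\qquad\text{if }\delta(\phi,\sigma)\le R.\tag{6}$$

## 3 Free Energy and the Curie Temperature

### 3.1 A Variational Formula

A *labeling* is a measurable map $r$ from $\mathbb R^d$ to the simplex of $K$ weights. Its classes have masses $p_k=\int r_k\,d\rho$ and laws $\rho_k=r_k\rho/p_k$. Empty classes are omitted from sums weighted by $p_k$. With $u=(1/K,\dots,1/K)$, define
$$\mathcal I(r)=\int D(r(x)\|u)\,d\rho=D(p\|u)+\sum p_kD(\rho_k\|\rho),$$
$$\mathcal G(r)=D(p\|u)+\sum p_kD(\gamma_{\rho_k}\|\gamma_\rho)=D(p\|u)+h(\rho)-\sum p_kh(\rho_k).$$
The last equality follows from (1). The Gibbs variational principle gives
$$F_\rho(\xi)=\min_r\sum_k\int r_k\big(T\log r_k-\log\pi_k\phi_k\big)\,d\rho,$$
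with the minimum at $r^\xi_k\propto(\pi_k\phi_k)^\beta$. By (1) this reads
$$F_\rho(\xi)=h(\rho)-(T-1)\log K+\min_r\Big\{T\mathcal I(r)-\mathcal G(r)+D(p\|\pi)+\sum p_kD(\gamma_{\rho_k}\|\phi_k)\Big\}.\tag{7}$$
The terms before the minimum equal $F_\rho(\xi_0)$. We define
$$T_K(\rho)=\sup_{\mathcal I(r)>0}\mathcal G(r)/\mathcal I(r).$$

**Lemma 1.** *Let $T>1$. Equilibria exist and have positive weights. They satisfy $\pi_k=p_k$ and $\phi_k=\gamma_{\rho_k}$ for $r=r^\xi$. Any sequence of equilibria at temperatures tending to $T$ has a subsequence converging to an equilibrium at $T$.*

*Proof.* Labelings form a weakly compact subset of $L^2(\rho)^K$. On it $\mathcal I$ is convex and norm continuous, hence weakly lower semicontinuous. The moments of $r_k\rho$ up to order two are weakly continuous. The density and second moments of $\rho_k$ are at most $C_\rho/p_k$, so $|h(\rho_k)|\le C_\rho'(1+|\log p_k|)$. Therefore $\mathcal G$ is weakly continuous, and $T\mathcal I-\mathcal G$ attains its minimum.

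By (7), equilibria correspond to minimizing labelings through the stated equations. No weight vanishes: sharing an occupied component equally with an empty one lowers $F_\rho$, because $2^{1-\beta}>1$. Finally, a weak limit of minimizing labelings minimizes at the limiting temperature. Its masses are therefore positive, and the parameters converge. ∎

### 3.2 Nearby Components Coincide

**Lemma 2.** *Let $\xi$ be an equilibrium, $1\le\tau<T$, and $q=\log(\pi_k\phi_k/\pi_j\phi_j)$. Suppose that for $i=j,k$,*
$$\kappa(\rho_i)\le\tau,\qquad\int q^2\phi_i\le\tfrac17(1-\beta\tau).$$
*Then $(\pi_j,\phi_j)=(\pi_k,\phi_k)$.*

*Proof.* Put $g=\pi_j\phi_j+\pi_k\phi_k$. By Lemma 1, $\int q(\pi_k\phi_k-\pi_j\phi_j)=\int q(r_k-r_j)\,d\rho$. Since $r_k/r_j=e^{\beta q}$, this gives
$$\int q\tanh(q/2)\,g=\int q\tanh(\beta q/2)(r_j+r_k)\,d\rho\le\frac{\beta\tau}2\int q^2g .$$
The left side is at least $\int(q^2/2-q^4/24)g$. Gaussian hypercontractivity, $\|q\|_4\le3\|q\|_2$, gives $\int q^4g\le\frac{81}7(1-\beta\tau)\int q^2g$. As $81/168<1/2$, we get $q=0$. ∎

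### 3.3 Proof of Theorem A

*Finiteness.* The proof of Lemma 1 shows that $\mathcal G$ is bounded. Near the constant labeling $u$, it is a smooth nonnegative function of finitely many moments of $r$, and it vanishes at $u$. By Pinsker's inequality, $\mathcal G(r)\le C_\rho\|r-u\|_2^2\le2C_\rho\mathcal I(r)$ whenever $\mathcal I(r)$ is small. Thus $T_K<\infty$.

*The lower bound.* Linear functions show that $\kappa\ge1$. For bounded centered $g$ take $r_{1,2}=(1\pm\eta g)/K$, and $r_k=1/K$ otherwise. Then $\mathcal I(r)=\eta^2\operatorname{Var}_\rho(g)/K+o(\eta^2)$. For a quadratic $q$, the Donsker–Varadhan inequality with test functions $\pm\eta q$ gives
$$D(\gamma_{\rho_{1,2}}\|\gamma_\rho)\ge\eta^2\big(\operatorname{Cov}_\rho(g,q)-\tfrac12\operatorname{Var}_{\gamma_\rho}q\big)+o(\eta^2).$$
Hence $T_K\operatorname{Var}_\rho g\ge2\operatorname{Cov}_\rho(g,q)-\operatorname{Var}_{\gamma_\rho}q$, and in particular $T_K>0$. Letting $g\to(q-\int q\,d\rho)/T_K$ in $L^2(\rho)$ yields $\kappa\le T_K$.

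*Part 1* follows directly from (7).

*Part 2.* If $\rho$ is Gaussian, then $D(\rho_k\|\rho)=D(\rho_k\|\gamma_{\rho_k})+D(\gamma_{\rho_k}\|\rho)$, so $\mathcal G\le\mathcal I$.

Conversely, if $T_K=1$, then $\xi_0$ is an equilibrium at $T=1$. Differentiate $\int\log((1-\eta)\gamma_\rho+\eta\phi)\,d\rho$ at $\eta=0$. This gives $\int\phi\,\rho/\gamma_\rho\le1$ for every sufficiently narrow Gaussian $\phi$. Concentrating $\phi$ at Lebesgue points gives $\rho\le\gamma_\rho$ almost everywhere, hence equality.

*Part 3.* Suppose that equilibria at temperatures $T\uparrow T_K$ converge to $\xi_0$. Their labelings converge pointwise to $u$. So the moments of each $\rho_k$ converge to those of $\rho$, and $\kappa(\rho_k)\to\kappa(\rho)<T_K$. By Lemma 2 these equilibria eventually equal $\xi_0$, contradicting part 1.

The symmetric mixture is an affine image of a vector with independent symmetric standardized coordinates satisfying $\mathbb Ex_i^4\le3$. For such a vector,
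$$\operatorname{Var}(x^{\mathsf T}Ax+b\cdot x)=2\|A\|_F^2+|b|^2+\sum(\mathbb Ex_i^4-3)A_{ii}^2 .$$
So $\kappa=1$, whereas $T_K>1$ by part 2. ∎

## 4 The Curie Temperature of a Log-Concave Law

We use two theorems on isotropic log-concave laws $\rho$ on $\mathbb R^d$, in which $C$ is universal.

* **Slicing** [10]: the density of $\rho$ is at most $C^d$.
* **KLS** [3, Theorem 1.1]: $\operatorname{Var}_\rho f\le C\int|\nabla f|^2d\rho$ for all locally Lipschitz $f$.

They are used only in this section. With the earlier bound [9] in place of [3], Theorem B holds with an extra factor $\log(d+1)$.

**Lemma 3.** *If $\rho$ is log-concave and $\nu\le B\rho$ is a probability measure, then*
$$D(\gamma_\nu\|\gamma_\rho)\le C(1+\log B)\,D(\nu\|\rho).$$

*Proof.* By affine invariance we may take $\rho$ isotropic. Write $D=D(\nu\|\rho)$ and $W_2=W_2(\nu,\rho)$. The Poincaré inequality implies
$$W_2^2\le C(1+\log B)D.\tag{8}$$
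This implication is due to Cattiaux and Guillin [7], and we recall the argument. Convolving both laws with a small Gaussian, we may assume smoothness. On $[0,B]$ we have $t\log t-t+1\le C(1+\log B)(\sqrt t-1)^2$. For a density $f$ relative to $\rho$, we have $\int(\sqrt f-1)^2d\rho\le2\operatorname{Var}_\rho\sqrt f$. So KLS gives $D\le AJ$ for all $f\le B$, where $J$ is the relative Fisher information and $A=C(1+\log B)$.

The Langevin flow towards $\rho$ preserves the bound $f\le B$. Along it $\dot D=-J$, and its Wasserstein speed is at most $\sqrt J\le-\sqrt A\,\dot D/\sqrt D$; see [12]. Integration in time gives (8).

Let $\bar x$ be the mean of $\nu$ and $\lambda_i$ the eigenvalues of its covariance. Then
$$2D(\gamma_\nu\|\gamma_\rho)=|\bar x|^2+\sum(\lambda_i-1-\log\lambda_i),\qquad|\bar x|^2+\sum(\sqrt{\lambda_i}-1)^2\le W_2^2 .$$
The inequality is Cauchy–Schwarz in each eigendirection. The mean and the eigenvalues $\lambda_i\ge1/4$ therefore contribute at most $CW_2^2$.

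The remaining eigenvectors span a space $V$ of dimension $j\le4W_2^2$. The marginal $\rho_V$ is isotropic and log-concave. Data processing, slicing and the maximal entropy of Gaussians give
$$D\ge D(\nu_V\|\rho_V)\ge-\tfrac12\sum_{\lambda_i<1/4}\log(2\pi e\lambda_i)-j\log C .$$
Hence $D(\gamma_\nu\|\gamma_\rho)\le D+CW_2^2$, and (8) completes the proof. ∎

**Proof of Theorem B.** Apply Lemma 3 to $\rho_k\le\rho/p_k$. If $p_k\ge K^{-2}$, then
$$p_kD(\gamma_{\rho_k}\|\gamma_\rho)\le C\log K\cdot p_kD(\rho_k\|\rho).$$
If $p_k<K^{-2}$, we use $D(\rho_k\|\rho)\le\log(1/p_k)$ to bound the left side by
$$Cp_k\log^2(e/p_k)\le C'\sqrt{p_k}\le C'/K.$$
Now $D(p\|u)=\frac1K\sum\psi(Kp_k)$ with $\psi(t)=t\log t-t+1\ge0$, and each such small class contributes at least $\psi(1/2)/K$. Summing over $k$ gives $\mathcal G\le C_0\log K\cdot\mathcal I$.

For the standard exponential law take $r_1=\mathbf 1_{\{x>\log K\}}$ and $r_k=(1-r_1)/(K-1)$ for $k\ge2$. Then $p=u$ and $\mathcal I\le(1+\log K)/K$. The law $\rho_1$ is $\rho$ translated by $\log K$, so $\mathcal G\ge\log^2K/(2K)$. ∎

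**Remark.** Cooling is no substitute for heating. For the exponential law, no $T<T_K$ admits an equilibrium with a single distinct Gaussian.

For $T>1$ such an equilibrium would be $\xi_0$, which Theorem A excludes. For $T\le1$ its free energy would be at least $h(\rho)$. But cutting $\rho$ into two classes at a point $t$ achieves at most
$$h(\rho)+\sum p_k\big[D(\rho_k\|\gamma_{\rho_k})-D(\rho\|\gamma_\rho)\big].$$
The bracket vanishes for the tail. For the initial piece it tends to $\frac12\log(\pi e/6)-\frac12\log(2\pi/e)<0$ as $t\to0$.

## 5 Equilibria of Separated Clusters

To apply Lemma 2 we must control the fourth moments of each class. These are sensitive to the few distant points that a class takes from other clusters. The following estimate, proved in the Appendix, handles them uniformly in $d$.

**Lemma 4.** *Let $\sigma$ be log-concave with $\kappa(\sigma)\le\tau$. Let $\phi$ be a Gaussian with $\delta=\delta(\phi,\sigma)\ge1$, and put $\ell=\log(\phi/\gamma_\sigma)$. For every $s\ge1$, with constants depending only on $s$ and $\tau$:*

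*(a) $\sigma(\ell>-\sqrt\delta)\le C\delta^{-s}$ and $\|\ell_+\|_{L^2(\sigma)}\le C$.*

*(b) Every quadratic $q$ with $\int q^2\phi\le1$ satisfies $|q|\le C\ell_-+V$ for some $V$ with $\|V\|_{L^4(\sigma)}\le C\delta$.*

We prove Theorem C together with two further conclusions. For $r=r^\xi$,
$$\int\sum_{k\in\mathcal K_a}r_k\,d\sigma_a\ge1-\varepsilon\quad\text{for all }a,\qquad\kappa(\rho_k)<T\quad\text{for all }k.\tag{9}$$
The first says that the confusion matrix between groups and true clusters is close to the identity.

**Proof of Theorem C.** Take any sequence of mixtures, in arbitrary dimensions, satisfying Conditions I and II with $\Delta\to\infty$. Take an equilibrium $\xi$ of each. It suffices to prove the conclusions eventually along a subsequence.

We may assume that $L$ is constant, that all weights converge, and that each $\delta(\phi_k,\sigma_a)$ is either bounded or tends to infinity. Let $\mathcal K_a$ be the set of $k$ for which it is bounded. These sets are disjoint by the triangle inequality. Put $m_a=|\mathcal K_a|$ and $\Pi_a=\sum_{\mathcal K_a}\pi_k$.

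*Step 1: the clusters decouple.* Let $n_a$ be positive integers with sum $K$. Consider the state with $n_a$ copies of $(w_a/n_a,\gamma_{\sigma_a})$, and keep only those copies when integrating against $\sigma_a$. Since $\xi$ is a minimizer,
$$\sum_aw_aF_{\sigma_a}(\xi)=F_\rho(\xi)\le\sum_aw_a\big[h(\sigma_a)-\log w_a-(T-1)\log n_a\big].\tag{10}$$

Fix $a$, and put $\ell_k=\log(\phi_k/\gamma_{\sigma_a})$ and $Y=\log\sum_k\pi_k^\beta e^{\beta\ell_k}$. Then
$$F_{\sigma_a}(\xi)-h(\sigma_a)=-T\int Yd\sigma_a.$$
For $k\in\mathcal K_a$, (6) bounds $\ell_k$ in $L^2(\sigma_a)$. For the other $k$, Lemma 4 bounds $(\ell_k)_+$ in $L^2(\sigma_a)$ and gives $\ell_k\to-\infty$ in probability. Hence $\int Y_+\,d\sigma_a$ is bounded, for every $a$.

If $\Pi_a\to0$, then $Y\to-\infty$ in probability, which contradicts (10). So some $l\in\mathcal K_a$ has weight bounded below. Deleting the indices outside $\mathcal K_a$ then changes $Y$ by at most
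$$\sum_{k\notin\mathcal K_a}\log\big(1+Ce^{\beta(\ell_k-\ell_l)}\big).$$
This is bounded in $L^2$ and tends to zero in probability, so its integral tends to zero. For the $m_a$-component state $\xi^a=(\pi_k^a,\phi_k)_{k\in\mathcal K_a}$ with $\pi^a_k=\pi_k/\Pi_a$, we obtain
$$F_{\sigma_a}(\xi)=F_{\sigma_a}(\xi^a)-\log\Pi_a+o(1).\tag{11}$$

*Step 2: each group nearly collapses.* Let $r^a=r^{\xi^a}$, viewed as a labeling of $\sigma_a$. Denote its class masses by $p^a_k$ and the Gaussians of its classes by $\gamma^a_k$. Formula (7) and Condition I give
$$F_{\sigma_a}(\xi^a)\ge h(\sigma_a)-(T-1)\log m_a+R_a,$$
where
$$R_a=(T-\tau)\mathcal I(r^a)+D(p^a\|\pi^a)+\sum p^a_kD(\gamma^a_k\|\phi_k)\ge0 .$$
This includes $m_a=1$, where $\mathcal I=\mathcal G=0$. Choose $n_a\ge m_a$ in (10) and use (11):
$$\sum_aw_aR_a+\sum_aw_a\log\frac{w_a}{\Pi_a}+(T-1)\sum_aw_a\log\frac{n_a}{m_a}\le o(1).$$
All three sums are nonnegative, the second because $\sum\Pi_a\le1$. Hence $n_a=m_a$, so the groups exhaust the labels. Also $\Pi_a-w_a\to0$ and $R_a\to0$.

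Since $\mathcal G(r^a)\le\tau\mathcal I(r^a)\to0$, we have $p^a_k\to1/m_a$ and $\delta(\gamma_k^a,\sigma_a)\to0$. The other terms of $R_a$ now give, for $k\in\mathcal K_a$,
$$\delta(\phi_k,\sigma_a)\to0,\qquad\pi_k-\frac{w_a}{m_a}\to0,\qquad\Big\|r_k-\frac1{m_a}\Big\|_{L^2(\sigma_a)}\to0.\tag{12}$$
The last limit follows from the first two, by (6) and Lemma 4(a).

*Step 3: $\kappa(\rho_k)\le\tau+o(1)$.* Let $k\in\mathcal K_a$, and let $q$ be a quadratic with mean zero and variance one under $\phi_k$. All estimates below are uniform in $q$.

By Theorem A, $\kappa(\sigma_a)\le\tau$. Write $q$ as in (4), and substitute $y_i=e^{t_i/2}z_i$ with $\sum t_i^2\to0$. Under $\sigma_a$ its mean is $o(1)$, and by (3) its variance is at most $\tau+o(1)$. Its fourth moment is bounded by (5). Thus (12) and Cauchy–Schwarz give
$$\int q^2r_k\,d\sigma_a\le\tau/m_a+o(1).$$

Now take $b\ne a$ and $l\in\mathcal K_b$. Put $\ell_i=\log(\phi_i/\gamma_{\sigma_b})$ and $\delta=\delta(\phi_k,\sigma_b)\to\infty$. We have
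$$r_k\le\min\{1,Ce^{\beta(\ell_k-\ell_l)}\},$$
and $\ell_l$ is bounded in every $L^s(\sigma_b)$. Lemma 4(a) gives
$$\int r_k\,d\sigma_b\le\sigma_b(\ell_k>-\sqrt\delta)+\sigma_b(|\ell_l|>\sqrt\delta/2)+Ce^{-\beta\sqrt\delta/2}\le C\delta^{-6}.$$
From $(\ell_k)_-\le(\ell_l-\ell_k)_++|\ell_l|$ we get $(\ell_k)_-^4r_k\le C(1+\ell_l^4)$. So Lemma 4(b) gives $\int q^4r_k\,d\sigma_b\le C\delta^4$. By Cauchy–Schwarz, $\int q^2r_k\,d\sigma_b\le C/\delta$.

Summing over the clusters, $\pi_k\int q^2d\rho_k\le\tau w_a/m_a+o(1)$. By (12), this proves the claim.

*Step 4: exact coincidence.* For $j,k$ in one group, (6) and (12) show that $\log(\pi_k\phi_k/\pi_j\phi_j)$ tends to zero in $L^2(\phi_j)$ and in $L^2(\phi_k)$. Lemma 2, with $(\tau+T)/2$ in place of $\tau$, shows that the two components are eventually equal. Gaussians in different groups are distinct by (12) and Condition II. The remaining conclusions, including (9), follow from (12) and Step 3. ∎

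## 6 Mean Field Variational Equations

An MFVBI minimizer exists, because optimizing over $\nu^1$ leaves a continuous function of $\nu^2$ on a finite-dimensional simplex. It satisfies the usual mean field equations. The labels are independent, with probabilities
$$r_k(x_n)\propto\exp\big(\beta\,\mathbb E_{\nu^1}\log\pi_k\phi_k(x_n)\big).$$
Define linear functionals on quadratics by $S_k(q)=\frac1N\sum_nr_k(x_n)q(x_n)$. Then
$$\nu^1=\operatorname{Dir}\big((\alpha+\beta NS_k(1))_k\big)\otimes\bigotimes_k\nu_k,\qquad\nu_k(d\phi)\propto e^{\beta NS_k(\log\phi)}\varpi(d\phi).\tag{13}$$

**Proof of Theorem D.** We use the uniform strong law of large numbers for continuous, polynomially dominated families indexed by compact sets. Fix a data sequence on which it holds for the families below. Take any minimizers along any sequence $N\to\infty$. It suffices to prove the conclusion eventually along a subsequence.

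*Step 1: convergence to an equilibrium.* After optimizing over $\nu^2$, the objective is, up to a constant,
$$D(\nu^1\|P_0)-\sum_n\log\sum_k\exp\big(\beta\,\mathbb E_{\nu^1}\log\pi_k\phi_k(x_n)\big).$$
By Jensen's inequality it is at least $\beta N\,\mathbb E_{\nu^1}F_N$, where $F_N$ is the free energy of the empirical measure. Testing with $P_0$ conditioned on shrinking neighborhoods of an equilibrium shows that its minimum is at most $\beta N(\min F_\rho+o(1))$. Since $F_N\to F_\rho$ uniformly, every weak limit of $\nu^1$ is supported on equilibria.

Pass to a subsequence along which $\nu^1$ converges and $S_k\to S_k^*$. Let $\xi^*$ be a point in the support of the limit. By (13), $\pi_k^*=S_k^*(1)$, and $\phi_k^*$ maximizes $S_k^*(\log\phi)$ over $\Theta$. It is an interior point, so the first order condition gives
$$S_k^*(q)=\pi_k^*\int q\phi_k^*\quad\text{for all quadratics }q.$$

*Step 2: linearization.* For $S$ near $S_k^*$, consider the law on quadratics $q=\log(\theta\phi)$, with $\theta>0$ and $\phi\in\Theta$, proportional to
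$$\exp\Big(\beta N\Big[S(q)-\int e^q\,dx\Big]\Big)\,\theta^{\alpha-1}d\theta\,\varpi(d\phi).$$
Let $\mathfrak q_N(S)$ be its mean. When $S=S_k$, the variable $\phi$ has law $\nu_k$. Independently, $\theta$ is Gamma with shape $\alpha+\beta NS_k(1)$ and rate $\beta N$. Hence $q_k=\mathfrak q_N(S_k)$ differs from $\mathbb E_{\nu^1}\log\pi_k\phi_k$ by a constant independent of $k$, and $r_k\propto e^{\beta q_k}$.

The bracket is strictly concave in $q$. For $S=S_k^*$ it is maximal at the interior point $q_k^*=\log\pi_k^*\phi_k^*$. Its Hessian there is $-H$, where $H(v,v)=\pi_k^*\int v^2\phi_k^*$. The derivative of $\mathfrak q_N$ is $\beta N$ times the covariance of the law above. Laplace's method therefore gives
$$\mathfrak q_N(S)\to q_k^*,\qquad\mathfrak q_N'(S)\to H^{-1}\qquad\text{as }(N,S)\to(\infty,S_k^*).\tag{14}$$

*Step 3: exact coincidence.* Let $j,k$ belong to one group of $\xi^*$, so that $S_j^*=S_k^*$. Put $v=q_k-q_j$. Integrating (14) along the segment from $S_j$ to $S_k$ gives $S_k-S_j=(H+o(1))v$. Since $r_k/r_j=e^{\beta v}$,
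$$(1+o(1))H(v,v)=\frac1N\sum_n\big[(r_k-r_j)v\big](x_n)\le\frac\beta{2N}\sum_n\big[(r_j+r_k)v^2\big](x_n).$$
By (14) and the uniform strong law, the right side is at most $(\beta\kappa(\rho_k^*)+o(1))H(v,v)$, where $\rho_k^*$ is the $k$-th class of $\xi^*$. By (9), $\beta\kappa(\rho_k^*)<1$. So eventually $v=0$, which gives $S_j=S_k$ and $\nu_j=\nu_k$.

Factors from different groups concentrate at different Gaussians, so they are eventually distinct. ∎

## 7 Conclusion

The tempered GMM has a Curie temperature, which equals one exactly for Gaussian data. Over all log-concave laws in all dimensions, its supremum has order $\log K$. Above that temperature, MFVBI uses its spare components to duplicate separated clusters instead of subdividing them, so the number of distinct factors is the number of clusters.

The results concern global minimizers, and they say nothing about the time needed to find one. The separation $\Delta$ is dimension-free, but our proof does not make it explicit. Theorem D gives no bound on the required sample size.

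## Appendix: Proof of Lemma 4

All norms are taken under $\sigma$. By (2), $-2\ell=U+W$, where
$$U=\sum t_i(z_i^2-1),\qquad W=\sum(e^{t_i}-1-t_i)z_i^2\ge0 .$$
By (5), $\|U\|_s\le C\delta$. We also use that $e^t\le4(e^t-1-t)$ for $t\ge1$.

**(a)** We may assume that $\delta$ is large. Let $\Omega=\{\ell>-\sqrt\delta\}$.

Suppose first that some $t_j\ge\sqrt\delta$. On $\Omega$ we have $\frac14e^{\sqrt\delta}z_j^2\le W\le2\sqrt\delta+|U|$. So either $|U|>\delta^2$ or $z_j^2\le12\delta^2e^{-\sqrt\delta}$. Markov's inequality and the small ball bound of Section 2 show that each event has probability at most $C\delta^{-s}$.

Suppose instead that all $t_i<\sqrt\delta$. Put $g_i=e^{t_i}-1-t_i$ if $t_i\le1$, and $g_i=t_i/2$ otherwise. Then $g_i\le e^{t_i}-1-t_i$ for all $i$, and
$$G:=\sum g_i\ge c\sum\min(t_i^2,|t_i|)\ge c\delta,\qquad(t_i+g_i)^2\le C\sqrt\delta\,g_i .$$
Moreover,
$$-2\ell\ge G+\sum(t_i+g_i)(z_i^2-1).$$
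On $\Omega$ the last sum is at most $2\sqrt\delta-G\le-G/2$. By (5), its $L^{4s}$ norm is at most $C\delta^{1/4}G^{1/2}$. Hence
$$\sigma(\Omega)\le C(\delta^{1/4}G^{-1/2})^{4s}\le C\delta^{-s}.$$

Finally, $\ell_+\le\frac12|U|\mathbf 1_\Omega$. Therefore $\|\ell_+\|_2\le\|U\|_4\,\sigma(\Omega)^{1/4}\le C$.

**(b)** By (4), $q=c+y^{\mathsf T}Qy-\operatorname{tr}Q$ with $|c|\le1$ and $\|Q\|_F\le1$. Write $y=y'+Jz$. Here $y'$ keeps the coordinates with $t_i>1$, and $J$ is diagonal with entries $e^{t_i/2}\mathbf 1_{\{t_i\le1\}}$. Then
$$|y'|^2\le4W\le8\ell_-+4|U|,\qquad\|J\|_{op}\le2,\qquad\|J^2-I\|_F\le2\delta .$$
Expanding the quadratic form gives
$$|q|\le1+2|y'|^2+|QJz|^2+\big|z^{\mathsf T}JQJz-\operatorname{tr}JQJ\big|+\big|\operatorname{tr}Q(J^2-I)\big| .$$
The third term is a nonnegative quadratic with mean at most $4$, so its $L^4$ norm is bounded. The fourth is bounded in $L^4$ by (5). The fifth is at most $2\delta$. Together with $\|U\|_4\le C\delta$, this proves (b). ∎
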